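# Subterm-Local Fixpoint Rewriting in AI Compilers and its Worst-Case Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

PyPM optimizes a computation graph by firing rewrite rules until none applies. In its formal model, a rule sees only the subterm below the node at which it fires. We determine how close to optimal such a pass can come in the worst case over operator semantics, when patterns and replacements may be arbitrarily powerful and shared subterms are paid for once.

For every set of operators with positive integer costs, some pass of this kind always returns a graph of cost at most $\mathrm{OPT}^4$, or $\mathrm{OPT}^5$ if the graph has several outputs. This pass needs an exact optimizer and replacements of unbounded size. We construct a fixed set of three computable operators for which neither exponent can be lowered, and we find the exact trade-off between these exponents and the exponent by which a pass may enlarge its input. If equivalent terms must receive the same result, the worst-case cost rises to $2^{\Omega(\sqrt{\mathrm{OPT}})}$ for another set of three operators. With infinitely many unit-cost operators of arity at most two, it is $2^{\Theta(\mathrm{OPT})}$. The lower bounds use no complexity assumptions.

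## 1 Introduction

An AI compiler improves a tensor program largely by recognizing subgraphs and exchanging them for cheaper ones. PyPM, due to Cutler, Collins, Fan, Ravishankar and Grover [1], is a language for writing these exchanges. Its patterns offer alternation, recursion, guards and operator variables, and its driver applies rules until it reaches a fixpoint. The calculus CorePyPM gives the patterns a semantics by treating graphs as terms. For cases where a replacement cannot be written by hand, the authors propose generating it at match time by calling another compiler [1, §4.2].

This design invites two kinds of improvement: stronger patterns and stronger replacements. We ask what they could ultimately achieve. To find out, we let a pattern be *any* predicate on terms, and we let a replacement be *any* equivalent term. We keep just two features of the design. A rule sees only the subterm at which it fires, and the pass stops only when no rule fires. We call the result a *local pass*.

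If programs were paid for as trees, a local pass could be optimal, because every subtree of a cheapest tree is itself cheapest. In a graph, a shared node is paid for once. A cheapest graph may then contain a subterm that is very wasteful on its own, and a local pass must treat that subterm the same way wherever it occurs. We show that the resulting loss is polynomial, and we find its exact worst-case exponent.

### Rewriting with Sharing, in PyPM and Elsewhere

Sharing is known to make optimization computationally hard. Code generation with common subexpressions is NP-complete [2]. Extracting a cheapest graph from an e-graph is NP-hard [3], even to approximate within a constant factor [4]. These obstacles disappear if the compiler has unlimited time. The obstacle studied here remains.

The closest mathematical precedent is the work of Khuller, Raghavachari and Young [5] on trees that are light overall and also give each vertex a short path to the root. They obtain an optimal constant-factor trade-off in undirected graphs, and observe that no constant factors suffice in directed graphs. Our question is the analogue for computations, in which a node may need several predecessors at once. Here the trade-off is between exponents. Section 5 gives a fuller comparison.

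### Contributions

1. For any operators with positive integer costs, we give a local pass that terminates in every rewriting order and returns cost at most $\mathrm{OPT}^4$ on single-output graphs and $\mathrm{OPT}^5$ on all graphs (Theorem 3). We make no efficiency claim for it.
2. We construct three computable operators for which both exponents are optimal among all local passes. The same construction gives the exact trade-off with the growth of the input (Theorem 5).
3. We show that *canonical* passes, which keep one term for each value, can be superpolynomially worse with three operators and exponentially worse with infinitely many (Theorem 6).

## 2 The Obstacle Explained Via Examples

### 2.1 Matrix Products

Take input matrices of all shapes, the operator `MatMul`, and a tuple constructor `Pair`. Multiplying an $a\times b$ matrix by a $b\times c$ matrix costs $abc$. Every other node costs 1.

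For $d\ge2$, let $A$ be $d\times d^2$, let $B$ be $d^2\times d$, and let $x_1,\dots,x_{d^2}$ be $d\times1$. A product that computes $ABx_j$ must use these three inputs once each and no others, as scaling one input shows. The shapes then force their order. So there are two ways to compute it:

| Term | Cost for one $j$ | Cost of a tuple of all $d^2$ results |
|---|---|---|
| $A(Bx_j)$ | $\Theta(d^3)$ | $\Theta(d^5)$ |
| $(AB)x_j$ | $\Theta(d^4)$ | $\Theta(d^4)$ |

Run any local pass on the tuple. If the result uses the first form for every $j$, it costs $\Omega(d^5)$, while the optimum is $O(d^4)$. Otherwise the result contains some $(AB)x_j$. No rule fires inside that subterm, so the pass would also leave it unchanged if it were the whole input. That input costs $\Omega(d^4)$, while its optimum is $O(d^3)$.

Thus no local pass over these operators guarantees cost $O(\mathrm{OPT}^\gamma)$ with $\gamma<5/4$.

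### 2.2 Nested Sharing

The following calculation is only motivation for Section 3. Suppose that a pass guarantees cost $\mathrm{OPT}^\gamma$, and that it may turn an optimal graph of cost $n$ into one of cost $n^\eta$.

Consider a graph with $n$ nodes that all draw on one shared part. Suppose each of them also has a private implementation of cost $m$. After rewriting, the shared part may cost $n^\eta$, and then the pass must abandon it whenever $n^\eta>m^\gamma$. Each private implementation may in turn grow to $m^\eta$. Balancing gives
$$n^\eta=m^\gamma,\qquad n^\eta=n\cdot m^\eta,\qquad\text{and so}\qquad \gamma=\frac{\eta^2}{\eta-1}.$$
The minimum is $\gamma=4$, attained at $\eta=2$.

## 3 Theory

Section 3.1 defines the model and Section 3.2 proves the upper bound. Section 3.3 introduces the construction behind the lower bounds of Sections 3.4 and 3.5.

### 3.1 Graphs and Local Passes

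As in CorePyPM, terms are built from a set $\Sigma$ of operators with arities. Each operator is interpreted as a function on *values*, and $[\![t]\!]$ denotes the value of the term $t$. For tensor programs, a value is the function of the inputs that a term computes. Operators may be partial. We consider only terms that have a value, and only values that have a term.

Each term $t$ has a positive integer *weight* $w(t)$, which is the price of its top node. We require the weight to be determined by the top operator and the values of its arguments. Node counts and FLOP counts have this form. For a set $S$ of terms, write $w(S)=\sum_{s\in S}w(s)$.

A *graph* $G$ is a finite nonempty list of terms with distinct values, called its *outputs*. A term is a single-output graph. Let $\mathrm{Sub}(G)$ be the set of subterms of the outputs, including the outputs themselves, and put
$$\mathrm{cost}(G)=w(\mathrm{Sub}(G)).$$
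Let $\mathrm{opt}(G)$ be the least cost of a graph with the same list of output values. We also write $\mathrm{opt}(v)$ for a single value $v$.

A *local pass* is a partial function $R$ on terms such that $[\![R(s)]\!]=[\![s]\!]$ wherever $R$ is defined. A *step* chooses $s\in\mathrm{Sub}(G)$ in the domain of $R$ and replaces all its occurrences by $R(s)$. A graph is *irreducible* if no step applies. A *run* is a finite sequence of steps ending in an irreducible graph.

Under the CorePyPM semantics, every PyPM program with value-preserving rules is a local pass. Indeed, the matches, the attributes read by guards, and the first applicable rule are all determined by the subterm being matched.

Fix a class of graphs, either the single-output graphs or all graphs. A pass has *approximation exponent* $\gamma$ on this class if there is a constant $C$ such that every $G$ in the class has a run ending in a graph $G'$ with
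$$\mathrm{cost}(G')\le C\,\mathrm{opt}(G)^\gamma .$$
It has *growth exponent* $\eta$ if the same holds with the bound $C\,\mathrm{cost}(G)^\eta$. A positive approximation exponent is also a growth exponent. These definitions ask for just one good run, so our lower bounds hold for every rewriting strategy.

**Lemma 1 (Fixpoint Closure).** *Subterms of irreducible terms are irreducible, and so is every graph whose outputs are irreducible. If the pass has approximation exponent $\gamma$ with constant $C$, then every irreducible $G$ in the class satisfies $\mathrm{cost}(G)\le C\,\mathrm{opt}(G)^\gamma$.*

*Proof.* Irreducibility says that no subterm lies in the domain of $R$. The only run from an irreducible graph is the empty one. ∎

For $\gamma\ge4$, define
$$\eta^*(\gamma)=\frac{\gamma-\sqrt{\gamma^2-4\gamma}}{2}.$$
This is the smaller solution of $\eta=1+\eta^2/\gamma$. It satisfies $1<\eta^*(\gamma)\le2$, with $\eta^*(4)=2$.

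### 3.2 A Pass with Exponent Four

Fix $\gamma\ge4$ and $\eta=\eta^*(\gamma)$. Call a term $s$ *oversized* if $\mathrm{cost}(s)>\mathrm{opt}(s)^\gamma$. Call a term *lean* if none of its subterms is oversized. The pass will replace oversized terms by lean ones. The idea of repairing a solution wherever one node is too far from its own optimum comes from [5]. In our setting the replacements need repair too, so we construct them recursively.

**Lemma 2 (Repair).** *Let $G$ have cost $n$. Suppose that every value $v$ with $\mathrm{opt}(v)<n$ has been assigned a lean term $H(v)$ of value $v$ and cost at most $\mathrm{opt}(v)^\eta$. Starting from $G$, repeatedly replace an oversized subterm $s$ by $H([\![s]\!])$, in any order. Then every replacement needed is defined, there are at most $n$ steps, and every graph reached has cost at most $n^\eta$.*

*Proof.* Let $G_k$ be the graph after $k$ steps. We maintain sets of terms $O_k$ and $F_k$, where $F_k$ consists of lean terms and is closed under subterms, such that
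$$\mathrm{Sub}(G_k)\subseteq O_k\cup F_k,\qquad w(O_k)\le n-k,\qquad w(F_k)\le k\,n^{\eta-1}.$$
Initially $O_0=\mathrm{Sub}(G)$ and $F_0=\emptyset$. The invariant implies that $k\le n$ and that
$$\mathrm{cost}(G_k)\le n-k+k\,n^{\eta-1}\le n^\eta.$$

Let $s\in\mathrm{Sub}(G_k)$ be oversized. It is not lean, so $s\in O_k\setminus F_k$. Moreover,
$$\mathrm{opt}(s)<\mathrm{cost}(s)^{1/\gamma}\le n^{\eta/\gamma}\le n .$$
Hence $s'=H([\![s]\!])$ is defined, and its cost is at most $n^{\eta^2/\gamma}=n^{\eta-1}$. Put
$$O_{k+1}=\{u[s:=s'] : u\in O_k,\ u\ne s\},\qquad F_{k+1}=F_k\cup\mathrm{Sub}(s').$$

Every subterm of $G_{k+1}$ is a subterm of $s'$, or has the form $u[s:=s']$ with $u\in\mathrm{Sub}(G_k)$ and $u\neq s$. If $u\in F_k$, then $u$ does not contain $s$ and is unchanged. This proves the inclusion. For $u\ne s$, the replacement preserves the top operator of $u$ and the values of its arguments, and therefore its weight. So $w(O_{k+1})\le w(O_k)-1$, and the invariant is preserved. ∎

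**Theorem 3 (Upper Bound).** *Fix any operators, any weights as in Section 3.1, and any $\gamma\ge4$. There is a local pass with the following properties. Every sequence of steps from a graph $G$ has length at most $\mathrm{cost}(G)$. If $G$ has $r$ outputs, every run from $G$ ends in a graph $G'$ with*
$$\mathrm{cost}(G')\le \mathrm{cost}(G)^{\eta^*(\gamma)}\qquad\text{and}\qquad \mathrm{cost}(G')\le r\cdot\mathrm{opt}(G)^\gamma\le\mathrm{opt}(G)^{\gamma+1}.$$

*Proof.* Define $H(v)$ by induction on $n=\mathrm{opt}(v)$. Take a term of value $v$ and cost $n$, and apply Lemma 2 until no oversized subterm remains. The result is lean and costs at most $n^\eta$. Let it be $H(v)$.

Now let $R(s)=H([\![s]\!])$ for oversized $s$, and leave $R$ undefined elsewhere. Lemma 2 gives the bound on the number of steps and the first inequality. Each output $t$ of $G'$ is lean, so $\mathrm{cost}(t)\le\mathrm{opt}(t)^\gamma\le\mathrm{opt}(G)^\gamma$. Summing over the outputs gives the second inequality. Finally, $r\le\mathrm{opt}(G)$ because the outputs have distinct values. ∎

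### 3.3 Chains

For the lower bounds, values are finite binary trees, built from a leaf $\bullet$ by pairing $\langle x,y\rangle$. There are three operators, each of weight 1:

- a constant with value $\bullet$;
- $\mathrm{Pair}(x,y)=\langle x,y\rangle$;
- a unary *kernel* $K$, which provides shortcuts.

We specify $K$ by a family of *chains*. A chain has a unique nonempty bit string $\sigma$ as its name, a tree $h_\sigma$ called its *head*, and trees $p_{\sigma,1},\dots,p_{\sigma,n}$ called its *payloads*. The length $n$ depends on $\sigma$. Fix an effective injective encoding of names by trees $\mathrm{tag}(\sigma)\neq\bullet$ with $O(|\sigma|)$ nodes. Define
$$a_{\sigma,0}=\big\langle\langle\bullet,\bullet\rangle,\ \langle\mathrm{tag}(\sigma),h_\sigma\rangle\big\rangle,\qquad v_{\sigma,j}=\langle\bullet,p_{\sigma,j}\rangle,\qquad a_{\sigma,j}=\langle a_{\sigma,j-1},v_{\sigma,j}\rangle$$
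for $1\le j\le n$, and write $\mathrm{top}(\sigma)=a_{\sigma,n}$.

The leftmost path of $a_{\sigma,j}$ has $j+2$ edges. So this tree determines $j$, and then its tag determines $\sigma$. We may therefore set
$$K(a_{\sigma,j-1})=v_{\sigma,j}\quad(1\le j\le n),\qquad K(x)=\bullet\quad\text{for all other }x.$$
In both families below, the set of names is decidable and each chain is computable from its name. Then $K$ is computable: read a candidate $(\sigma,j)$ from the argument, build that chain, and compare.

Say that a term *contains* a value if one of its subterms has that value.

**Lemma 4 (Chain Structure).**

1. *A term of value $\langle x,y\rangle$ with $x\ne\bullet$ contains $x$ and $y$.*
2. *A term of value $a_{\sigma,j}$ contains $h_\sigma$, all of $a_{\sigma,0},\dots,a_{\sigma,j}$, and all of $v_{\sigma,1},\dots,v_{\sigma,j}$.*
3. *A term of value $\langle\bullet,p\rangle$ contains $p$, or contains $a_{\sigma,j-1}$ for some $(\sigma,j)$ with $p_{\sigma,j}=p$.*
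4. *$\mathrm{opt}(a_{\sigma,j})\le\mathrm{opt}(h_\sigma)+2j+O(|\sigma|)$.*

*Proof.* The kernel returns only $\bullet$ and trees whose left child is $\bullet$. So the term in (1) has top operator Pair. Repeated use of (1) gives (2). The two cases of (3) correspond to top operator Pair and top operator $K$. For (4), build $a_{\sigma,0}$ from an optimal term for $h_\sigma$, and then apply $t\mapsto\mathrm{Pair}(t,K(t))$ a total of $j$ times. Each application adds two subterms. ∎

### 3.4 The Matching Lower Bound

**Theorem 5 (Lower Bound).** *There is a computable kernel $K$ such that the following holds for the three operators of Section 3.3 and every $\gamma>0$. Suppose that a local pass has growth exponent $\eta$ on single-output graphs, and that either*

- *it has approximation exponent $\gamma$ on single-output graphs, or*
- *it has approximation exponent $\gamma+1$ on all graphs.*

*Then $\gamma\ge4$ and $\eta\ge\eta^*(\gamma)$.*

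The construction follows Section 2.2. The head of a chain is the shared part, the payloads supply the private implementations, and both are built from chains of smaller height. For the multi-output bound, each chain comes in many copies, which have different heads but the same private implementations.

*Proof.*

**The chains.** Let $g>0$ be rational, and let $k\ge0$ and $N\ge2$ be integers. Define
$$\eta_0=1,\qquad \eta_i=1+\eta_{i-1}^2/g .$$
An *address* is a sequence of moves, and it has a *height* and a *scale*. The empty address has height $k$ and scale $N$. If $\pi$ has height $i\ge1$ and scale $n$, then the following are addresses of height $i-1$:

- $\pi\cdot(\mathsf{head},c)$ for each integer $c\ge1$, with scale $n$;
- $\pi\cdot(\mathsf{side},j)$ for $1\le j\le n$, with scale $\lceil n^{\eta_{i-1}/g}\rceil$.

A name is the binary encoding of a tuple $(g,k,N,\pi,c_1,\dots,c_i)$, where $\pi$ has height $i$ and the $c_l$ are positive integers. We abbreviate it to $\sigma=(\pi;c_1,\dots,c_i)$. The length of its chain is the scale $n$ of $\pi$.

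If $i=0$, the head and all payloads are $\bullet$. If $i\ge1$, write $\bar c=(c_1,\dots,c_{i-1})$ and set
$$h_\sigma=\mathrm{top}\big(\pi\cdot(\mathsf{head},c_i);\bar c\big),\qquad p_{\sigma,j}=\Big\langle\mathrm{tag}(\sigma),\ \mathrm{top}\big(\pi\cdot(\mathsf{side},j);\bar c\big)\Big\rangle .$$
This is a recursion on height. Taking all $g$, $k$ and $N$ together gives a single computable kernel, which does not depend on the pass.

For $i\ge1$, the payload $p_{\sigma,j}$ determines $\sigma$ and $j$. Lemma 4(1)–(3) therefore gives the following dichotomy.

> **(D)** Every term of value $v_{\sigma,j}$ contains $h_\sigma$ or contains $\mathrm{top}(\pi\cdot(\mathsf{side},j);\bar c)$.

**Parameters.** Put $\delta=0$ in the first case of the theorem and $\delta=1$ in the second, so that the approximation exponent is $\gamma+\delta$. Fix a rational $g>\gamma$ and an integer $k$, and let $N$ be large. Implied constants may depend on $g$, $k$ and the pass, but not on $N$. Every scale lies between $N^{\Omega(1)}$ and $N^{O(1)}$. Let $B$ be the largest scale.

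We select finitely many *relevant* addresses, working from height $k$ downward. The empty address is relevant. If there are $A_i$ relevant addresses of height $i\ge1$, put
$$M_i=A_iB^2+1.$$
The relevant addresses of height $i-1$ are their extensions by any side move, or by a head move with $c\le M_i$. All $A_i$ and $M_i$ are $N^{O(1)}$.

From now on, names have relevant addresses and satisfy $c_l\le M_l$. Such names have $O(\log N)$ bits. A head move preserves the scale, so Lemma 4(4) and induction on height give
$$\mathrm{opt}(\mathrm{top}(\sigma))=O(n)\qquad\text{when the address of $\sigma$ has scale } n. \tag{1}$$

Let $V(\pi)$ be the set of values $a_{\sigma,j}$ for which the address of $\sigma$ has $\pi$ as a prefix. Distinct one-move extensions of $\pi$ give disjoint subsets of $V(\pi)$.

**Claim.** *For large $N$ there are $c_1,\dots,c_k$ with the following property. If $\pi$ is relevant, with height $i$ and scale $n$, then every irreducible term of value $\mathrm{top}(\pi;c_1,\dots,c_i)$ contains at least $n^{\eta_i}$ values from $V(\pi)$.*

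We choose the $c_i$ in increasing order of $i$. For $i=0$, the property follows from Lemma 4(2). Suppose that $\bar c=(c_1,\dots,c_{i-1})$ has been chosen and that the property holds at height $i-1$.

Fix a relevant $\pi$ of height $i$ and scale $n$, and an index $1\le j\le n$. Put $m=\lceil n^{\eta_{i-1}/g}\rceil$, and write $\sigma_c=(\pi;\bar c,c)$. Call $c\le M_i$ *exceptional for* $(\pi,j)$ if some irreducible term $t_c$ of value $v_{\sigma_c,j}$ contains $h_{\sigma_c}$. We show that fewer than $m^\delta$ indices are exceptional.

Suppose otherwise. Let $G$ be a graph whose outputs are $m^\delta$ of the terms $t_c$. Their values are distinct, $G$ is irreducible by Lemma 1, and $G$ has one output when $\delta=0$.

Each $t_c$ has an irreducible subterm of value $h_{\sigma_c}$. By the induction hypothesis, $t_c$ contains at least $n^{\eta_{i-1}}$ values from $V(\pi\cdot(\mathsf{head},c))$. These sets are disjoint for different $c$, so
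$$\mathrm{cost}(G)\ge m^\delta n^{\eta_{i-1}}.$$

On the other hand, each output value is obtained by adding a tag and two pairings to the same tree $\mathrm{top}(\pi\cdot(\mathsf{side},j);\bar c)$. By (1),
$$\mathrm{opt}(G)\le O(m)+m^\delta\cdot O(\log N)=O(m\log N).$$
Lemma 1 now gives $m^\delta n^{\eta_{i-1}}=O\big((m\log N)^{\gamma+\delta}\big)$. Since $m\le2n^{\eta_{i-1}/g}$, it follows that
$$n^{\eta_{i-1}(1-\gamma/g)}=O\big((\log N)^{\gamma+\delta}\big).$$
This is false for large $N$, uniformly in $\pi$ and $j$, because $g>\gamma$ and $n\ge N^{\Omega(1)}$.

So each of the at most $A_iB$ pairs $(\pi,j)$ has fewer than $B$ exceptional indices. Since $M_i>A_iB^2$, we can choose $c_i\le M_i$ that is exceptional for no pair.

Let $t$ be an irreducible term of value $\mathrm{top}(\sigma)$, where $\sigma=(\pi;\bar c,c_i)$. For each $j\le n$, Lemma 4(2) gives a subterm of value $v_{\sigma,j}$. This subterm is irreducible, so by the choice of $c_i$ it does not contain $h_\sigma$. By (D), it contains $\mathrm{top}(\pi\cdot(\mathsf{side},j);\bar c)$. The induction hypothesis then supplies at least $m^{\eta_{i-1}}$ values from $V(\pi\cdot(\mathsf{side},j))$. These sets are disjoint for different $j$, so $t$ contains at least
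$$n\cdot m^{\eta_{i-1}}\ge n^{1+\eta_{i-1}^2/g}=n^{\eta_i}$$
values from $V(\pi)$. This proves the Claim.

**Conclusion.** Take an optimal term for $\mathrm{top}(\pi;c_1,\dots,c_k)$, where $\pi$ is the empty address. By (1) it costs $O(N)$. By the Claim, every run from it ends in a term of cost at least $N^{\eta_k}$. Letting $N\to\infty$ gives $\eta_k\le\eta$.

For fixed $k$, the number $\eta_k$ depends continuously on $g$. Let $g$ decrease to $\gamma$ through the rationals. It follows that every term of the sequence
$$\lambda_0=1,\qquad\lambda_k=1+\lambda_{k-1}^2/\gamma$$
is at most $\eta$. This sequence increases, because $\lambda_1>\lambda_0$ and the recurrence is monotone on positive numbers. It therefore has a limit $\lambda\le\eta$, which satisfies $\lambda^2-\gamma\lambda+\gamma=0$. A real root exists only if $\gamma\ge4$, and in that case $\eta\ge\lambda\ge\eta^*(\gamma)$. ∎

### 3.5 Canonical Passes

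The pass of Theorem 3 may leave many different terms of the same value untouched. This freedom is essential. Call a local pass *canonical* if every value $v$ has exactly one irreducible term, written $\mathrm{nf}(v)$. By Lemma 1, a canonical pass has the following property.

> **(S)** If $\mathrm{nf}(v)$ contains the value $u$, then $\mathrm{nf}(u)$ is a subterm of $\mathrm{nf}(v)$.

**Theorem 6 (Cost of Canonical Forms).** *Let all weights be 1.*

1. *There is a computable kernel such that, over the three operators of Section 3.3, every canonical pass has for each $d\ge1$ a value $v$ with $\mathrm{opt}(v)=O(d^2)$ and $\mathrm{cost}(\mathrm{nf}(v))\ge2^d$.*
2. *There is an infinite set of operators of arity at most two for which the same holds with $\mathrm{opt}(v)\le2d+1$.*
3. *Every set of operators of arity at most two has a canonical pass with $\mathrm{cost}(\mathrm{nf}(v))<2^{\mathrm{opt}(v)}$ for all $v$.*

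*Proof.* **(1)** For each $d\ge1$ and each point $x\in\{0,\dots,d\}^d$, we define a chain named $(d,x)$. Its head is $\bullet$, and it has $d$ stages of $d$ payloads each. Write $u_{i,x}=a_{(d,x),\,i\cdot d}$ for the value reached after stage $i$.

Stage $i$ has one payload for each of the $d$ points $y$ that differ from $x$ in coordinate $i$ only. This payload is $\langle u_{i-1,x'},u_{i-1,y'}\rangle$, where $x',y'$ are $x,y$ in lexicographic order. The definition is a recursion on the stage. The payload occurs exactly twice in the family: in stage $i$ of the chain for $x$, and in stage $i$ of the chain for $y$. Write $v_{xy}$ for the corresponding value $\langle\bullet,\langle u_{i-1,x'},u_{i-1,y'}\rangle\rangle$. Lemma 4 gives three facts:

- a term of value $u_{i,x}$ contains $u_{i-1,x}$ and $v_{xy}$;
- a term of value $v_{xy}$ contains $u_{i-1,x}$ or $u_{i-1,y}$;
- $\mathrm{opt}(u_{d,x})=O(d^2)$.

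Let $S_i(x)$ be the set of points $z$ such that $z$ agrees with $x$ in all coordinates after $i$ and $\mathrm{nf}(u_{i,x})$ contains $u_{0,z}$. Call $x$ *heavy at $i$* if $|S_i(x)|\ge2^i$. Every point is heavy at 0.

Suppose that $x$ and $y$ differ only in coordinate $i$, and that both are heavy at $i-1$. By symmetry, assume that $\mathrm{nf}(v_{xy})$ contains $u_{i-1,y}$. By (S), the term $\mathrm{nf}(u_{i,x})$ has both $\mathrm{nf}(u_{i-1,x})$ and $\mathrm{nf}(u_{i-1,y})$ as subterms. So $S_i(x)$ includes $S_{i-1}(x)$ and $S_{i-1}(y)$. These two sets are disjoint, because their points differ in coordinate $i$. Hence $x$ is heavy at $i$.

It follows that on each line in direction $i$, at most one point is heavy at $i-1$ but not at $i$. There are $(d+1)^{d-1}$ such lines. The number of points heavy at $d$ is therefore at least
$$(d+1)^d-d(d+1)^{d-1}>0 .$$
For any such point $x$, take $v=u_{d,x}$.

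**(2)** Let values be formal expressions built from infinitely many constants by two pairings, $\langle x,y\rangle$ and $[x,y]$. The operators are the constants, Pair, and two unary operators for each value $y$:
$$L_y(x)=[x,y],\qquad L'_y(x)=[y,x].$$
A term of value $\langle x,y\rangle$ contains both $x$ and $y$. A term of value $[x,y]$ contains at least one of them.

We show by induction on $d$ that for every set $Z$ of $2^d$ constants, there is a value $v$ such that $\mathrm{opt}(v)\le2d+1$ and $\mathrm{nf}(v)$ contains every member of $Z$. For $d=0$, take the constant itself. For $d\ge1$, split $Z$ in half and obtain values $v_0$ and $v_1$ for the halves. The term $\mathrm{nf}([v_0,v_1])$ contains $v_b$ for some $b\in\{0,1\}$. Put
$$v=\big\langle v_{1-b},[v_0,v_1]\big\rangle .$$
This value can be computed from $v_{1-b}$ with two more nodes. By (S), $\mathrm{nf}(v)$ has both $\mathrm{nf}(v_0)$ and $\mathrm{nf}(v_1)$ as subterms.

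**(3)** This is the usual extraction by tree size [6]. For each value, fix a top operator and argument values that attain its minimum tree size. The arguments have smaller minimum tree size, so these choices define $\mathrm{nf}$ recursively. Let the pass replace $s$ by $\mathrm{nf}([\![s]\!])$ whenever the two differ. A term with $n$ distinct subterms has fewer than $2^n$ nodes as a tree, which gives the bound. ∎

## 4 Use of the Bounds and Their Scope

### 4.1 Optimization

Theorems 3 and 5 match for every $\gamma$. Some points of the worst-case trade-off are shown below.

| Approximation exponent, one output | Approximation exponent, any number of outputs | Least growth exponent |
|---|---|---|
| below 4 | below 5 | no such pass |
| $4$ | $5$ | $2$ |
| $9/2$ | $11/2$ | $3/2$ |
| $16/3$ | $19/3$ | $4/3$ |

Since $\eta^*(\gamma)>1$ for every $\gamma\ge4$, a polynomial guarantee always has a price on the operators of Theorem 5. Any local pass with such a guarantee must make some *already optimal* inputs polynomially larger.

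The lower bounds of Theorem 6 use only property (S). They therefore also apply to any extraction method that chooses one e-node for each class of equal values, independently of the requested root. This holds however the choice is computed.

Two gaps remain. First, the kernel in Theorem 5 is built for the proof, and particular libraries may admit much better passes. For the matrix operators of Section 2.1, we have shown only that the best single-output exponent lies between $5/4$ and $4$. Second, for canonical passes over finitely many unit-cost operators of arity at most two, our bounds are $2^{\Omega(\sqrt{\mathrm{OPT}})}$ and $2^{\mathrm{OPT}}$.

### 4.2 Generated Replacements

The pass of Theorem 3 is an idealized form of directed graph partitioning [1, §4.2]. It selects a subgraph, hands it to an exact optimizer, and processes the result recursively. We do not claim that it can be written in present-day PyPM. Theorem 5 shows that no choice of patterns or of external compiler improves its worst-case exponents.

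A better general guarantee therefore requires leaving the model. Our lower bounds do not cover rules that read use counts or know that a node is an output. Nor do they cover drivers that stop before a fixpoint, or passes that emit private markers which cannot occur in their inputs. For example, optimizing each output exactly once and then stopping gives cost at most $r\cdot\mathrm{OPT}$ on a graph with $r$ outputs.

## 5 Related Work

Cutler et al. [1] prove that the CorePyPM matcher is sound for its declarative semantics, and they measure the benefit of particular rules. They give no worst-case bound on the quality of the rewritten graph. Our model takes its term-based rules, its fixpoint driver and its generated replacements from their paper.

Equality saturation [6] keeps many equivalent terms and selects one at the end. Tensat [7] uses integer programming for this selection because greedy extraction overlooks sharing. The complexity of extraction is studied by Stepp [3], by Goharshady, Lam and Parreaux [4], and by Sun, Zhang and Ni [8]. An exact extractor knows the root and is not a local pass, so Theorem 5 separates it from local rewriting even when both know the same equalities. Krinkin [9] reports, for small Boolean circuits, that repeatedly replacing subcircuits by optimal ones can stop above the optimum. We know of no earlier tight bound for the class of all local passes.

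As noted in Section 3.2, our repair strategy adapts that of Khuller, Raghavachari and Young [5]. Their lower bound also forces many vertices to abandon a shared route for private ones. Our construction nests this conflict inside both the shared route and the private routes, and the nesting is what produces the exponents 4 and 5.

The curve $\eta^*(\gamma)$ has appeared in a different setting. Angelopoulos, Dürr, Jin, Kamali and Renault [10] show that it is the optimal trade-off between two competitive *ratios* in online bidding with untrusted advice, where the point $(2,4)$ corresponds to doubling. Here the same curve relates *exponents*. Our proofs do not use their result.

Finally, a canonical pass commits to a way of computing each value before it learns which values are needed together. The universal approximation problems of Jia, Lin, Noubir, Rajaraman and Sundaram [11] have the same feature. A single stage of Theorem 6(1) is in the spirit of their lower bound for universal set cover. Composing the stages makes the loss superpolynomial in the optimum.
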